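\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Inc}{\mathit{Inc}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Race}{\mathit{Race}}
\newcommand{\Plan}{\mathrm{Plan}}

\title{Generalized Planning with Bounded Effects:\\ A Trichotomy for Qualitative Numerical Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A qualitative numerical problem stands for a family of planning problems that differ in how much the actions increase and decrease the variables. When these amounts are unrestricted, the family is solvable exactly when a finite abstraction is solvable under a simple LTL trajectory constraint. We determine what happens when they are bounded. Variables range over the natural numbers, each member of the family has increments in $[1,u]$ and decrements in $[1,d]$, and policies see the history of boolean atoms and zero tests but not the pair $(u,d)$. We classify plan existence for every fixed non-empty set of such pairs, with $\infty$ allowed. Either the usual abstraction is exact, or the problem is undecidable, or increments are arbitrary and decrements are bounded by an unknown constant. The last case is a new decidable form of generalized planning. It is EXPTIME-complete, even though it can require policies with infinite memory, escapes all $\omega$-regular trajectory constraints, and is undecidable for each known value of the constant. When both bounds are finite and unknown, the solvable problems are not even recursively enumerable.
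\end{abstract}

\section{Introduction}

Generalized planning asks for one policy that solves a whole family of problems \citep{levesque05,hu11}. Qualitative numerical problems (QNPs) are one of its main decidable models \citep{srivastava11,bonet20}. A QNP says which actions increase or decrease each variable, but not by how much. Withholding the amounts turns numerical planning, which is undecidable \citep{helmert02}, into an EXPTIME-complete problem.

\citet{bonet17} explain this by means of \emph{trajectory constraints}. The family is projected onto its observations, and a constraint on infinite trajectories restores the information that the projection loses. They show that some constraint always suffices, that constraints in linear temporal logic (LTL) lead to an algorithm, and that one simple LTL constraint is complete for QNPs. The last result depends on members of the family in which a single decrement can undo any number of increments. Many families have no such members. Suppose that a vehicle burns an unknown but bounded amount of fuel on a trip, and is towed home if it runs dry. The policy ``refuel $n$ times before the $n$th attempt'' always succeeds, yet the abstraction is unsolvable.

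This raises the question of how much can be assumed about the sizes of effects before LTL constraints stop being complete, and before every algorithm fails. We answer it for integer variables and for every assumption of the form ``increments lie in $[1,u]$ and decrements in $[1,d]$, for some pair $(u,d)$ in a set $\B$''. The answer is a trichotomy (Theorem~\ref{thm:main}) that rests on two results.

First, plan existence is EXPTIME-complete when increments are arbitrary and decrements are bounded by an unknown constant. Policies like the one above can thus be synthesized, although no finite-state controller implements them and no LTL constraint that holds in the family proves them correct. Second, plan existence is undecidable when both kinds of effects are bounded, even if nothing is known about the bounds. So uncertainty about the amounts is not enough to make QNPs decidable.

We first fix the framework and state the trichotomy. We then identify the limits of regular constraints, give the decision procedure, and prove that the remaining cases are undecidable.

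\section{Framework}

We follow \citet{bonet17}, with the QNP syntax of \citet{bonet20}.

\subsection{Model}

A QNP $Q=\langle F,V,\Init,\mathit{Act},G\rangle$ has finite sets $F$ of boolean atoms and $V$ of variables over $\Nat=\{0,1,\dots\}$. Its \emph{literals} are $p$ and $\neg p$ for $p\in F$, and $X=0$ and $X>0$ for $X\in V$. An \emph{observation} is a maximal consistent set of literals. $\Init$ is an observation and the goal $G$ is a set of literals. Each action has a set of literals as precondition, deterministic boolean effects, and at most one of the effects $\Inc(X)$ and $\Dec(X)$ for each $X$. Actions with effect $\Dec(X)$ have precondition $X>0$.

\begin{definition}[Bounded Effects]
For $u,d\in\{1,2,\dots\}\cup\{\infty\}$, the concrete problem $Q(u,d)$ has the valuations of $F\cup V$ as states. All states that satisfy $\Init$ are initial. An effect $\Inc(X)$ adds to $X$ an integer between $1$ and $u$, and $\Dec(X)$ subtracts an integer between $1$ and $\min(d,X)$. For a non-empty set $\B$ of such pairs, $Q[\B]$ is the class $\{Q(u,d):(u,d)\in\B\}$.
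\end{definition}

The amounts are chosen anew for each occurrence of an effect, and we think of them as chosen by an adversary. Raising $u$ or $d$ only adds trajectories.

\subsection{Solutions}

A \emph{policy} is a partial function from finite sequences of observations to actions. Its execution stops at a goal state, or when it gives no applicable action. It \emph{solves} a problem if all the maximal trajectories that it generates reach the goal, and it solves a class if it solves every member. For a fixed $\B$, we write $\Plan(\B)$ for the problem of deciding, given $Q$, whether some policy solves $Q[\B]$.

\medskip\noindent\textbf{Example.}
The QNP $Q_{\mathit{fuel}}$ has a variable $X$ and an atom $\mathit{away}$, with $X=0$ and $\neg\mathit{away}$ initially. The actions \emph{refuel} and \emph{drive} require $\neg\mathit{away}$. The first has effect $\Inc(X)$. The second also requires $X>0$, and has effects $\Dec(X)$ and $\mathit{away}$. The action \emph{tow} has effect $\neg\mathit{away}$. The goal is $\{\mathit{away},X>0\}$. Refueling $n$ times before the $n$th drive solves $Q_{\mathit{fuel}}(u,d)$ whenever $d$ is finite. If $d=\infty$ there is no solution, as each drive may burn all the fuel.\qed

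\subsection{The Projection}

The \emph{projection} $Q^o$ is the finite non-deterministic problem over observations in which $\Inc(X)$ yields $X>0$, and $\Dec(X)$ yields $X>0$ or $X=0$. A \emph{trajectory constraint} $C$ is a set of infinite observation-action sequences. A policy solves $Q^o/C$ if each maximal trajectory that it generates in $Q^o$ either reaches the goal or is infinite and outside $C$. A concrete problem \emph{satisfies} $C$ if all its infinite trajectories project into $C$. The QNP constraint is
\[
C_V:\qquad \bigwedge_{X\in V}\bigl(\Box\Diamond\Dec(X)\supset\Box\Diamond\Inc(X)\bigr).
\]
Every $Q(u,d)$ satisfies $C_V$, so a solution of $Q^o/C_V$ solves every $Q(u,d)$ \citep{bonet17}.

We use standard facts about games on finite graphs. A \emph{Streett condition} is a list of $k$ pairs of sets of edges. It requires that if the first set of a pair is used infinitely often, so is the second. In a Streett game of size $n$, one of the players has a finite-memory winning strategy \citep{buchi69}, and the winner can be found in time $(nk)^{O(k)}$ \citep{piterman06}. The \emph{parity condition} requires the least priority that occurs infinitely often to be even. It is the Streett condition that pairs each odd priority with the smaller priorities.

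Suppose that a finite-memory strategy enforces a Streett condition, and that its product with the graph has $\nu$ states. Then a stretch of consecutive moves that follows the strategy and avoids the second set of a pair uses the first set at most $\nu$ times. Otherwise the opponent could repeat a cycle forever and win. We call this the \emph{cycle argument}.

\subsection{General Policies}

Our main result is the following.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\B$ be any non-empty set of pairs of bounds.
\begin{enumerate}[(a)]
\item If $\{u:(u,\infty)\in\B\}$ has no finite upper bound, then $Q[\B]$ is solvable iff $Q^o/C_V$ is, and $\Plan(\B)$ is EXPTIME-complete.
\item If $\B$ contains no pair $(u,\infty)$ and contains $(\infty,d)$ for infinitely many $d$, then $\Plan(\B)$ is EXPTIME-complete, and a program for a solution can be computed whenever a solution exists. However, there is a solvable class $Q[\B]$ such that $Q^o/C$ is unsolvable for every $\omega$-regular constraint $C$ that all its members satisfy.
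\item In all other cases $\Plan(\B)$ is undecidable. If all pairs in $\B$ are finite and their first components are unbounded, it is $\Pi^0_2$-hard.
\end{enumerate}
\end{theorem}

Case (a) is essentially the known theory of QNPs. Table~\ref{tab} shows the nine sets $\B$ in which each bound is known, finite but unknown, or absent.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & $d$ known & $d$ finite, unknown & $d=\infty$\\\hline
$u$ known & undecidable & undecidable & undecidable\\
$u$ finite, unknown & $\Pi^0_2$-hard & $\Pi^0_2$-hard & case (a)\\
$u=\infty$ & undecidable & case (b) & case (a)
\end{tabular}
\caption{Plan existence according to what is known about the effects.}\label{tab}
\end{table}

\section{Regular Trajectory Constraints}\label{sec:regular}

A trajectory of $Q^o$ is \emph{realized} in $Q(u,d)$ if it is the projection of a trajectory of $Q(u,d)$.

\begin{lemma}[Realization]\label{lem:real}
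Let $\tau$ be a trajectory of $Q^o$ that is finite or satisfies $C_V$, and let $J,K\in\Nat\cup\{\infty\}$. Suppose that for every variable $X$:
\begin{enumerate}[R1.]
\item each stretch of $\tau$ with no $\Inc(X)$ has at most $J$ effects $\Dec(X)$, and
\item each stretch whose last transition decreases $X$ to zero has at most $K$ times as many effects $\Inc(X)$ as $\Dec(X)$.
\end{enumerate}
Then $\tau$ is realized in $Q(J+1,K+2)$.
\end{lemma}

\begin{proof}
The variables can be treated separately. We give $X$ the value $s+g$. Here $s$ is the number of future decrements of $X$ that are not preceded by a future increment of $X$, which is finite by $C_V$. The number $g$ starts at $0$ or $1$ according to $\Init$. An increment adds $1$ to it, a decrement with outcome $X>0$ changes it to $\max(1,g-K)$, and a decrement with outcome $X=0$ sets it to $0$. When $X>0$ is observed, $g\ge1$. When $X=0$ is observed, $g=0$, and $s=0$ because decrements require $X>0$. So the values agree with the observations.

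An increment raises $s+g$ by between $1$ and $J+1$. A decrement with outcome $X>0$ lowers it by between $1$ and $K+1$. A decrement with outcome $X=0$ lowers it by $1+g$, so it remains to show that $g\le K+1$ at that point, for finite $K$. Take the stretch that starts at the most recent state with $g\le 1$ and ends with this decrement, and let it have $i$ increments and $e$ decrements. Each decrement before the last subtracted exactly $K$ from $g$. Hence $g\le 1+i-K(e-1)\le K+1$ by R2.
\end{proof}

In particular, every finite trajectory of $Q^o$ is realized for some finite bounds.

\begin{theorem}\label{thm:a}
In case (a), $Q[\B]$ is solvable iff $Q^o/C_V$ is, and this is decidable in exponential time.
\end{theorem}

\begin{proof}
View $Q^o$ as a game in which the adversary selects outcomes, and must avoid the goal and satisfy $C_V$. This is a Streett game of exponential size with $O(|V|+1)$ pairs. If the planner wins, its strategy solves $Q^o/C_V$ and hence $Q[\B]$. Otherwise the adversary wins with finite memory. Against any policy it produces a maximal trajectory that misses the goal and, by the cycle argument, satisfies R1 with $J=\nu$. Lemma~\ref{lem:real} with $K=\infty$ realizes this trajectory in $Q(u,\infty)$ for all $u>\nu$, and $\B$ contains such a pair.
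\end{proof}

When no bound is known, no other regular constraint improves on $C_V$.

\begin{theorem}[Limit of Regular Constraints]\label{thm:regular}
Suppose that every finite pair is componentwise below some pair in $\B$. If all members of $Q[\B]$ satisfy an $\omega$-regular constraint $C$, then every solution of $Q^o/C$ solves $Q^o/C_V$. So does every finite-state policy that solves $Q[\B]$.
\end{theorem}

\begin{proof}
The infinite trajectories of $Q^o$ that satisfy $C_V$ but not $C$ form an $\omega$-regular set. We show that it is empty. If not, it has a member $xy^\omega$. Let $J=K=|x|+|y|$. If $y$ decrements $X$ then it also increments $X$, which gives R1. A stretch that ends with its only decrement of $X$ has length at most $K$, which gives R2. Thus $xy^\omega$ is realized in a member of $Q[\B]$, a contradiction.

For a finite-state solution $\mu$ of $Q[\B]$, let $C$ consist of the infinite sequences that $\mu$ does not generate. This set is $\omega$-regular, and all members satisfy it. Since all finite trajectories are realized, $\mu$ solves $Q^o/C$.
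\end{proof}

\noindent\textbf{Example (continued).}
If every drive yields $X=0$, the goal is missed and $C_V$ holds. So $Q^o_{\mathit{fuel}}/C_V$ is unsolvable. In case (b) the class $Q_{\mathit{fuel}}[\B]$ is solvable, but by Theorem~\ref{thm:regular} it has no finite-state solution and no $\omega$-regular constraint accounts for its solutions. This proves the last claim of Theorem~\ref{thm:main}(b).\qed

\section{Generalized Planning as a Fuel Game}\label{sec:fuel}

In case (b), a policy that guesses $d$ can maintain a lower bound on each variable, and use it to rule out the outcome $X=0$. We capture this by a game with a numerical parameter, and show how to solve the game for all values of the parameter at once.

\begin{definition}[Fuel Game]
A fuel game $\Gamma$ has $k\ge1$ \emph{tanks} and a finite graph with an initial vertex and no dead ends. Each vertex belongs to the planner or to the adversary, and its owner selects the next edge. A \emph{configuration} $c=(q,f)$ consists of a vertex $q$ and a content $f(X)\in\Nat$ for each tank $X$, initially $0$. Each edge carries one operation, which acts as follows at \emph{price} $B\in\{1,2,\dots\}$:
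\begin{itemize}
\item $\mathit{skip}$ does nothing, $\mathit{add}(X)$ adds $1$ to $f(X)$, and $\mathit{empty}(X)$ sets it to $0$;
\item $\mathit{fill}(X)$ sets $f(X)$ to any number that the planner chooses;
\item $\mathit{pay}(X)$ subtracts $B$ from $f(X)$, and \emph{fails} if $f(X)<B$.
\end{itemize}
The planner wins a play if no payment fails.
\end{definition}

\begin{theorem}[Winning at Every Price]\label{thm:fuel}
Whether the planner wins $\Gamma$ at every price can be decided in time $(|\Gamma|(k+1)^k)^{O(k)}$. If it does not, then at some price the adversary has a winning strategy that depends only on the sequence of edges played.
\end{theorem}

\subsection{The Level Game}

At a high price, fuel that is obtained by steadily paying from another tank is worth less than its cost. The planner gains only from long runs of additions during which the tanks that it needs to replace are not used. We record this by ordering the tanks instead of measuring them.

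The \emph{level game} is played on the graph of $\Gamma$, with the contents replaced by \emph{levels} $\ell(X)\in\{0,\dots,k\}$, initially $0$. The operations act as follows.
\begin{itemize}
\item On $\mathit{add}(X)$, the adversary may \emph{promote} $X$, which raises $\ell(X)$ by one.
\item On $\mathit{empty}(X)$, the level of $X$ becomes $0$.
\item On $\mathit{fill}(X)$, the level of $X$ becomes one more than the current highest level.
\item On $\mathit{pay}(X)$, there is a \emph{payment at level $\ell(X)$}. If $\ell(X)=0$, the adversary wins at once.
\end{itemize}
If a move takes the last tank out of a level $j\ge1$, there is a \emph{collapse at level $j$}: as part of the move, all levels above $j$ are lowered by one. The positive levels in use thus always form an initial segment of $\{1,\dots,k\}$.

Payments and collapses are called \emph{events}. A move \emph{releases} $X$ if it promotes, empties or fills $X$, or if it has an event at a level no higher than the level of $X$ before the move. The adversary wins an infinite play if both of the following hold.
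\begin{description}
\item[A1.] Every tank that receives infinitely many additions is released infinitely often.
\item[A2.] There are infinitely many events, and the lowest level with infinitely many events has only finitely many collapses.
\end{description}
A1 is a Streett condition with $k$ pairs. A2 is the parity condition that gives priority $2j-1$ to collapses at level $j$, priority $2j$ to payments at level $j$, and priority $2k+1$ to other moves. So the level game is a Streett game of size $O(|\Gamma|(k+1)^k)$ with $O(k)$ pairs, and Theorem~\ref{thm:fuel} follows from the next two lemmas.

\medskip\noindent\textbf{Example (continued).}
Read \emph{refuel} as $\mathit{add}(X)$ and \emph{drive} as $\mathit{pay}(X)$. If the planner keeps refueling, A1 forces the adversary to promote $X$, and then the planner can drive. Suppose instead that, after this initial refueling, the planner had to alternate the two actions forever. Then the adversary would win, as the payments would release $X$ and fulfil A2.\qed

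\begin{lemma}[Soundness]\label{lem:sound}
If the adversary wins the level game, then it wins $\Gamma$ at some price with a strategy that depends only on the edges played.
\end{lemma}

\begin{proof}
Fix a finite-memory winning strategy whose product with the level game has $\nu$ states. By the cycle argument, a stretch that does not release $X$ has at most $\nu$ additions to $X$. Let the adversary follow this strategy in $\Gamma$ at price $B=k(k+1)(\nu+1)+1$, computing the levels on the side. Suppose that no payment fails.

A tank at level $0$ has not been released since it was last emptied, or since the start. It thus contains at most $\nu<B$, and a payment from it would fail. So the play of the level game is infinite and satisfies A2. Let $j\ge1$ be the lowest level with infinitely many events. From some point on, the only events at levels $\le j$ are payments at level $j$, and there are infinitely many of them. Level $j$ then stays in use. Hence a filled tank goes above level $j$, and a tank enters the levels $\le j$ only by being emptied.

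Let $\Sigma$ be the total content of the tanks at levels $\le j$. Consider two consecutive payments at level $j$ after that point, and a tank $X$ that has level $\le j$ at the second one. Since the first payment, or since $X$ was last emptied if that is later, $X$ has stayed at levels $\le j$ and has been released only by promotions, at most $k$ times. It has therefore received at most $(k+1)(\nu+1)$ additions in that time. The first payment removed $B$ from $\Sigma$. So $\Sigma$, measured just before each payment at level $j$, decreases strictly forever. This is impossible.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If the planner does not win $\Gamma$ at some price $B$, then the adversary wins the level game.
\end{lemma}

\begin{proof}
The adversary will simulate a play of $\Gamma$ at price $B$. Payments at positive levels never fail in the level game, so it must keep giving fuel to the planner in the simulation. We show that it can do so and still win.

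\smallskip\noindent\emph{Ranks.}
Define by transfinite induction that $c$ has rank at most $\alpha$ if the adversary can force the next move either to fail or to reach a configuration of rank less than $\alpha$, whatever amount is filled. Let $r(c)$ be the least such ordinal. If there is none, let $r(c)=\top$, a value above all ordinals. From rank $\top$ the planner can stay at rank $\top$ forever, so the initial configuration has an ordinal rank.

Order the configurations with the same vertex componentwise. By induction on $\alpha$, the configurations of rank at most $\alpha$ are downward closed, so $r$ is monotone. An \emph{extended} configuration $v$ may also have contents $\omega$, and we put $r(v)=\sup\{r(c):c\le v,\ c\text{ finite}\}$.

For each ordinal $\alpha$ there is a number $N(\alpha)$ such that, whenever $v(X)\ge N(\alpha)$:
\begin{description}
\item[S1.] if $r(v)\le\alpha$, then $r(v[X:=\omega])\le\alpha$;
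\item[S2.] if $r(v)<\alpha$, then $r(v[X:=x])<\alpha$ for every finite $x$.
\end{description}
Indeed, by Dickson's lemma for $(\Nat\cup\{\omega\})^k$, the upward closed sets $\{v:r(v)>\alpha\}$ and $\{v:r(v)\ge\alpha\}$ have finitely many minimal elements. Those of the first set have only finite contents, by the definition of $r(v)$. Let $N(\alpha)$ exceed every finite content in the minimal elements of both sets. If S1 or S2 failed, the modified configuration would be above a minimal element $w$ of the respective set with $w(X)$ finite. Then $v$ would be above $w$ too, contrary to the hypothesis on $r(v)$.

\smallskip\noindent\emph{The strategy.}
The adversary maintains a finite configuration $c=(q,f)$ at the current vertex, and ordinals $\alpha_0,\dots,\alpha_k$, such that:
\begin{description}
\item[I1.] $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_k\ge r(c)$;
\item[I2.] $f(X)\ge N(\alpha_i)+B$ whenever $\ell(X)>i$.
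\end{description}
At the start, $c$ is the initial configuration and every $\alpha_i$ is $r(c)$. At its own vertices the adversary takes an edge given by the definition of $r(c)$. A payment at level $0$ wins the level game, and by I2 no other payment fails. So we may assume that every move can be executed on $c$, and then executing it lowers $r(c)$ strictly. We write $c^i$ for $c$ with the contents of all tanks above level $i$ replaced by $\omega$.

A move other than a payment is just executed. For $\mathit{fill}(X)$ the adversary uses the amount $\max_i N(\alpha_i)+B$. After $\mathit{add}(X)$ with $\ell(X)=j$, it promotes $X$ iff $f(X)\ge N(\alpha_j)+B$. If there is a collapse at level $j$, it deletes $\alpha_{j-1}$ from the list and appends the new value of $r(c)$. The ordinals thus shift together with the levels, and I1 and I2 are preserved.

Consider now a payment at level $j\ge1$, and let $c_*$ be the result of executing it. Every tank above level $i$ still contains at least $N(\alpha_i)$ in $c_*$, so I1 and S1 give
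\begin{equation}\label{eq:star}
r(c_*^i)\le\alpha_i\qquad\text{for all }i.
\end{equation}
The adversary returns the $B$ units to the tank. Then, for $i=j,\dots,k$ in this order, it sets $\alpha_i:=r(c^i)$ for the current $c$, and raises every tank above level $i$ to at least $N(\alpha_i)+B$. Only tanks at levels $\ge j$ are changed, so $c^{j-1}=c_*^{j-1}$. Also, $c^i$ does not change once $\alpha_i$ is set. Since $c^i\le c^{i-1}$ and $c^k=c$, it follows from \eqref{eq:star} that the new $\alpha_i$ are ordinals that satisfy I1. I2 holds by construction.

\smallskip\noindent\emph{A1 holds.}
Suppose that $X$ receives infinitely many additions, and is never released after some point. From then on it has a fixed level $j$, there are no events at levels $\le j$, and $f(X)$ tends to infinity. The ordinal $\alpha_j$ can change only at a collapse at level $j+1$, which does not increase it. So it is eventually constant, and then $X$ is promoted, a contradiction.

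\smallskip\noindent\emph{A2 holds.}
An infinite play has infinitely many payments, as all other moves lower $r(c)$. If A2 fails, there is thus an $m\ge0$ such that after some point there are no events at levels $\le m$, and there are infinitely many collapses at level $m+1$. As above, $\alpha_m$ eventually has a constant value $\alpha$. We consider only the play from then on.

After the next collapse we have $\alpha_k=r(c)<\alpha$, because the move lowered the rank. Let $h$ be the least index with $\alpha_h<\alpha$. Then $h>m$. We claim that $h$ remains defined and never increases. Only events change the ordinals, so there are two cases.
\begin{itemize}
\item A collapse at level $j$ increases no $\alpha_i$. If $j\le h$, it moves $\alpha_h$ to position $h-1$, and $h$ decreases.
\item A payment at level $j>h$ leaves $\alpha_h$ unchanged. If $m<j\le h$, then $r(c_*^h)<\alpha$ by \eqref{eq:star}. The new $c^h$ arises from $c_*^h$ by raising some tanks above level $m$ to larger finite values. Each of them contains at least $N(\alpha_m)=N(\alpha)$ in $c_*$. By S2, the new $\alpha_h$ is less than $\alpha$.
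\end{itemize}
Since $m+1\le h$, each collapse at level $m+1$ decreases $h$. This cannot happen infinitely often.
\end{proof}

\subsection{Solving QNPs with Bounded Decrements}

A policy that guesses $d$ must be able to recover from a wrong guess. Let $W$ be a set of observations. An action is \emph{$W$-safe} at an observation if it is applicable and all its outcomes in $Q^o$ are in $W$.

The game $G(W,B)$ has positions $(o,f)$, where $o$ is an observation and $f\in\Nat^V$. At a non-goal position the planner selects a $W$-safe action, and loses if there is none. Each effect $\Inc(X)$ adds $1$ to $f(X)$. For each effect $\Dec(X)$, the planner either sets $f(X)$ to $0$ or, if $f(X)\ge B$, may \emph{pay} by subtracting $B$. The adversary then selects an outcome in which all the variables paid for are positive. The planner wins if the goal is reached, or if the play is infinite and violates $C_V$.

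Let $\Phi(W)$ be the set of observations $o$ such that the planner wins $G(W,B)$ from $(o,0)$ for every $B$. The operator $\Phi$ is monotone. Let $W^*$ be its greatest fixed point.

\begin{theorem}[Characterization]\label{thm:char}
In case (b), $Q[\B]$ is solvable iff $\Init\in W^*$.
\end{theorem}

\begin{proof}
In this case a policy solves $Q[\B]$ iff it solves $Q(\infty,d)$ for all finite $d$.

($\Leftarrow$) The policy runs in phases $B=1,2,\dots$. Phase $B$ starts at an observation $o\in W^*$, and follows a winning strategy for $G(W^*,B)$ from $(o,0)$. It is interrupted if a variable that was just paid for becomes zero. The action was $W^*$-safe, so the next phase also starts in $W^*$.

Consider a trajectory in $Q(\infty,d)$. In a phase with $B>d$, the value of each variable $X$ is always at least $f(X)$, so a variable that is paid for stays positive. Hence some phase is never interrupted. It is a play of $G(W^*,B)$ that the planner wins. Concrete trajectories cannot violate $C_V$, so it reaches the goal.

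($\Rightarrow$) Let $\mu$ be a solution. Let $W$ be the set of last observations of the finite trajectories, maximal or not, that $\mu$ generates in $Q^o$. All these trajectories are realized for some finite $d$. So after each one that has not reached the goal, $\mu$ gives an applicable action, and this action is $W$-safe. As $\Init\in W$, it suffices to show that $W\subseteq\Phi(W)$.

Fix $B$ and such a trajectory $\rho$, ending in $o$. From $(o,0)$, let the planner act as $\mu$ does after $\rho$, and pay whenever it can. It always has an action. Suppose that a resulting play $\pi$ is infinite and satisfies $C_V$. Take a stretch of $\pi$ that ends by decreasing $X$ to zero, with $i$ increments and $e$ decrements of $X$. Each decrement lowers $f(X)$ by at most $B$, and the last one was not paid for. So $i-B(e-1)<B$, that is, $i<Be$. Hence $\rho\pi$ satisfies R2 with $K=B+|\rho|$. By Lemma~\ref{lem:real} it is realized in $Q(\infty,K+2)$, which contradicts the choice of $\mu$.
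\end{proof}

\begin{theorem}[Synthesis]\label{thm:synth}
In case (b), $\Plan(\B)$ is in EXPTIME, and a program for a solution can be computed whenever a solution exists.
\end{theorem}

\begin{proof}
Iterating $\Phi$ from the set of all observations yields $W^*$ in exponentially many steps. So it suffices to decide in exponential time whether $o\in\Phi(W)$.

The complement of $C_V$ is recognized by a deterministic parity automaton with exponentially many states and linearly many priorities in $|V|$ \citep{kretinsky17}. We build a fuel game $\Gamma$ on the product of this automaton with the observations, starting at $o$. It has a tank for each variable, and splits each move of $G(W,B)$ into single operations. Goals lead to a $\mathit{skip}$ loop. Non-goal observations with no $W$-safe action lead to a loop that pays from a tank that is always empty. There is also a tank for each odd priority $p$. It is filled at the start and whenever a priority below $p$ occurs, and a payment is made from it whenever $p$ occurs. The game $\Gamma$ does not depend on $B$, and has exponential size and linearly many tanks.

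In a play with no failed payment, the least recurring priority cannot be odd. So if the planner wins $\Gamma$ at every price, then $o\in\Phi(W)$. Otherwise Theorem~\ref{thm:fuel} gives a price $B$ and a winning strategy for the adversary that ignores the amounts filled. This strategy can be used in $G(W,B)$. If the planner won a play against it, each priority tank would be used finitely often after each filling before being filled again. Suitable amounts would then give a play of $\Gamma$ that follows the strategy and has no failed payment, which is impossible. So $o\notin\Phi(W)$. Theorem~\ref{thm:fuel} now gives the time bound.

The policy in Theorem~\ref{thm:char} needs a winning strategy in $\Gamma$ for each phase, and can compute it when the phase begins. At a fixed price the planner's winning configurations are upward closed, so they are the upward closure of a finite set. Enumerate the finite sets of configurations until one is found whose upward closure contains the initial configuration, and from each of whose elements the planner can force a successful move into that closure. This test is decidable. By monotonicity, staying in the closure is a winning strategy.
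\end{proof}

\section{Lower Bounds}\label{sec:lower}

We describe QNPs as programs whose control state is kept in boolean atoms. Programs can increment, decrement and test variables, let the planner choose a branch, and \emph{win}, which makes the goal true. To \emph{drain} a variable is to decrement it until it is zero. To \emph{fail} is to drain all variables and restart the program. Variables start at zero unless stated otherwise.

Programs can also let the adversary choose a branch. An auxiliary variable is incremented twice and drained, and the first branch is taken iff this needed exactly two decrements. Both branches are possible whenever $(u,d)\ne(1,1)$. With both kinds of choice, a QNP of polynomial size can simulate an alternating Turing machine that runs in polynomial space, keeping its configuration in boolean atoms and winning on acceptance. This gives EXPTIME-hardness \citep{chandra81} and completes cases (a) and (b).

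For case (c) we use counter machines \citep{minsky67}. An instruction increments a counter, or halts, or tests a counter. A test has a \emph{zero branch}, and a \emph{positive branch} that also decrements the counter. Halting is undecidable, and halting on all inputs $n\ge1$ is $\Pi^0_2$-complete.

\subsection{Finite Bounds}

The usual simulation of counters breaks down here, because any number that is written or read is distorted by an unknown factor. We show that inequalities between products can still be verified if they hold with a large margin, and that such inequalities are enough.

The routine $\Race(X,Y)$ decrements both variables until one is zero. It then wins if $Y>0$, and fails otherwise. With unit amounts it wins iff $X<Y$. With amounts up to $b$ it wins whenever $bX<Y$. This routine is the \emph{test} for the inequality $X<Y$. The tests for two other forms of inequality, over distinct variables, use a scratch variable $R$ that starts at zero. Each repeats its round until it wins or fails.

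\begin{center}
\begin{tabular}{l|l}
Round of the test for $Z<XY$ & Round of the test for $XY<Z$\\\hline
if $X=0$ fail, else $\Dec(X)$ & while $Z>0$ and the planner wishes:\\
while $Z>0$ and the planner wishes: & \quad $\Dec(Z)$, $\Inc(R)$\\
\quad $\Dec(Z)$, $\Inc(R)$ & adversary: $\Race(Y,R)$ or drain $R$\\
adversary: $\Race(R,Y)$ or drain $R$ & $\Dec(X)$\\
if $Z=0$ win & if $X=0$ win
\end{tabular}
\end{center}

The planner \emph{writes} $x\ge1$ in a variable $X$ by incrementing it $x$ times from zero.

\begin{lemma}[Tests]\label{lem:tests}
Suppose that numbers have been written in the variables of an inequality of one of the three forms.
\begin{enumerate}
\item If they were written with unit amounts, they falsify the inequality, and $(u,d)\neq(1,1)$, then the adversary can prevent the test from winning.
\item Let $b\ge1$ be an integer and $g=2b^4$. Suppose that the numbers are multiples of $g$ and make the right side at least $g$ times the left side. Then the planner has a strategy, depending only on $b$ and the numbers, under which the test always ends, and wins if $u,d\le b$.
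\end{enumerate}
\end{lemma}

\begin{proof}
Let $x,y,z$ be the numbers written in $X,Y,Z$.

(1) The adversary uses unit amounts except when it chooses a branch. The case $X<Y$ is clear. For $Z<XY$, it calls the race iff $R\ge y$, and then the race fails. If it never calls, there are at most $x$ complete rounds and each removes at most $y-1$ from $Z$. As $z\ge xy$, $Z$ stays positive. For $XY<Z$, it calls the race iff $R\le y$, and again the race fails. Winning otherwise takes $x$ rounds that each remove at least $y+1$ from $Z$, which is impossible as $z\le xy$.

(2) In each round the planner runs the inner loop $w$ times, stopping early if $Z=0$, for a number $w$ given below. Each round decrements $X$, so the test ends for all bounds. Now let $u,d\le b$. Then $X$ starts with a value in $[x,bx]$, and similarly for $Y$ and $Z$. The test for $X<Y$ wins because $b^2x<y$.

For $Z<XY$, take $w=y/(2b^2)$. Since $bR\le b^2w<y$, any race wins. $X$ is positive at the start of each of the first $x/b$ rounds. These rounds allow $xy/(2b^3)\ge bz$ decrements of $Z$, so $Z$ reaches zero.

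For $XY<Z$, take $w=2b^2y$. There are at most $bx$ rounds and hence at most $bxw\le z/b$ decrements of $Z$, so the inner loop never stops early. Thus $R\ge w>b^2y\ge bY$, and any race wins. If there is no race, $X$ reaches zero.
\end{proof}

\begin{theorem}[Robust Simulation]\label{thm:robust}
From a counter machine $M$ one can compute a QNP $Q$ such that:
\begin{enumerate}
\item if $M$ halts on all inputs $n\ge1$, then a single policy solves $Q(u,d)$ for all finite $u$ and $d$;
\item if $M$ does not halt on input $n\ge1$, then $Q(u,d)$ is unsolvable for all $(u,d)\ne(1,1)$ with $u\ge n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ have counters $1,\dots,k$, with the input in counter $1$. Add a counter $0$ that is always zero. A \emph{frame} is a tuple of positive integers $L_i,H_i$ for $0\le i\le k$. It will represent the counter values $n_i$ in the sense that, for some base $U>1$,
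\begin{equation}\label{eq:frame}
L_i<U^{n_i+1}<H_i\qquad(0\le i\le k).
\end{equation}
A \emph{step} on a counter $i\ge1$ relates a frame to the next, primed, frame by these inequalities:
\[
\begin{array}{lll}
\text{increment:} & L_i'<L_iL_0, & H_iH_0<H_i';\\
\text{positive branch:} & L_i'H_0<L_i, & H_i<H_i'L_0;\\
\text{zero branch:} & H_i<L_0L_0'. &
\end{array}
\]
It also requires $L_j'<L_j$ and $H_j<H_j'$ for every counter $j$ that it does not change, including $j=0$.

The program has two banks of variables, each able to store a frame. To \emph{check} a list of inequalities, it lets the adversary either pass or start the test of one of them. Passing leaves the frames untouched, and a test never returns. To perform a step, the planner either fails voluntarily or writes a frame in the empty bank. The inequalities of the step are then checked, the old bank is drained, and the banks exchange roles. One run of the program, up to a win or a failure, is a \emph{trial}:
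\begin{enumerate}[(i)]
\item The planner writes a frame, and $L_i<H_j$ is checked for all $i,j$.
\item A variable $I$ is incremented once. While $I>0$, it is decremented and an increment step on counter $1$ is performed.
\item The instructions of $M$ are performed as steps, with the planner choosing the branch of each test instruction. The halt instruction wins.
\end{enumerate}

\emph{Proof of 2.} In each trial the adversary increments $I$ by $n$. Otherwise it uses unit amounts, except when it chooses a branch. At a check it starts the test of a false inequality if there is one, and passes if not. By Lemma~\ref{lem:tests} no test wins. It remains to show that a trial in which all the inequalities are true never reaches the halt instruction.

After (i), choose a real $U$ with $\max_iL_i<U<\min_iH_i$. Then $U>1$, and \eqref{eq:frame} holds with all $n_i=0$. We show that each step is legal for $M$ and preserves \eqref{eq:frame}. This is clear for unchanged counters, and in particular $L_0<U<H_0$ in every frame. An increment gives $L_i'<U^{n_i+2}<H_i'$. A positive branch gives
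\[
1\le L_i'<L_i/H_0<U^{n_i}<H_i/L_0<H_i',
\]
so $n_i\ge1$ and the new frame represents $n_i-1$. A zero branch gives $U^{n_i+1}<H_i<L_0L_0'<U^2$, so $n_i=0$. The trial thus follows the run of $M$ on $n$, which does not halt.

\emph{Proof of 1.} In the $b$th trial the planner assumes that $u,d\le b$, and fails voluntarily if (ii) asks for more than $b$ steps. Let $T$ bound the total number of steps in (ii) and (iii) for the inputs $1,\dots,b$. Put $g=2b^4$ and $U=g^{3^{T+1}}$. The planner follows the true run of $M$. As the frame for the values $n_i$ reached after $t$ steps, it writes
\[
L_i=U^{n_i+1}g^{-3^t},\qquad H_i=U^{n_i+1}g^{3^t}.
\]
These numbers are multiples of $g$. In (i), the ratio of the right side to the left side is $g^2$. In the step from $t$ to $t+1$, with $e=3^t\le3^{T-1}$, the ratio is $g^{2e}$ for unchanged counters, $g^e$ for increments and positive branches, and $Ug^{-5e}$ for zero branches. All these ratios are at least $g$. By Lemma~\ref{lem:tests}, every trial ends, and a trial with $b\ge\max(u,d)$ wins, either in a test or at the halt instruction.
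\end{proof}

Suppose that all pairs in $\B$ are finite. If their first components are unbounded, the theorem reduces halting on all inputs to $\Plan(\B)$, which is thus $\Pi^0_2$-hard. If $\B\ne\{(1,1)\}$, the theorem applied to machines that first erase their input shows that $\Plan(\B)$ is undecidable. If $\B=\{(1,1)\}$, programs execute counter machines exactly, with the same conclusion.

\subsection{The Remaining Cases}

Two kinds of sets $\B$ are left. We adapt the budget technique for lossy counter machines of \citet{mayr03}. Machines now start with all counters at zero. Counter $i$ is stored in a variable $X_i$, and a variable $Z$ holds the unused budget. An increment of the counter is simulated by a \emph{transfer} from $Z$ to $X_i$, and a decrement by a transfer back.

We write $Q\parallel Q'$ for the QNP that runs two programs on disjoint variables, lets the planner interleave them, and wins when either wins. A policy that alternates between the two succeeds if it succeeds in one. If the adversary can prevent each from winning, it can prevent both.

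\begin{theorem}\label{thm:lossy}
If $\{u:(u,\infty)\in\B\}$ has a finite maximum $u_0$, then $\Plan(\B)$ is undecidable.
\end{theorem}

\begin{proof}
Given $M$, add a counter that is incremented after each original instruction, so that every infinite run is unbounded. A transfer from $X>0$ to $Y$ decrements $X$ a total of $u_0$ times, stopping early at zero, and increments $Y$ once. The program $Q_M$ starts with $Z>0$ and simulates $M$, using real zero tests and offering no choices. It wins if it needs a transfer from $Z$ when $Z=0$. At the halt instruction it transfers from each $X_i$ to $Z$ until $X_i=0$, and starts $M$ again.

If $M$ halts, then in $Q_M(u_0,\infty)$ the adversary takes a large multiple of $u_0$ for $Z$, increments by $u_0$, and decrements by $1$. The simulation is exact and repeats forever without winning.

Suppose that $M$ does not halt and $u\le u_0$. Call $\lceil X/u_0\rceil$ the \emph{size} of $X$. A transfer lowers one size by at least $1$ and raises another by at most $1$. So in a trajectory that never wins, the total size is eventually constant, and from then on the sizes follow the instructions of $M$ exactly. They are bounded, so the run in progress reaches the halt instruction, and so does the next one. The next one is the true run of $M$, a contradiction. Thus $Q_M$ always wins.

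Now take $Q=Q_M\parallel Q_{\mathit{fuel}}$. One policy wins the second component for all pairs with finite $d$, and the adversary prevents it from winning when $d=\infty$. Hence $Q[\B]$ is solvable iff $M$ does not halt.
\end{proof}

\begin{theorem}\label{thm:reset}
If $\B$ contains no pair $(u,\infty)$, and $\{d:(\infty,d)\in\B\}$ has a finite maximum $d_0$, then $\Plan(\B)$ is undecidable.
\end{theorem}

\begin{proof}
To \emph{put} a unit in $Y$ is to increment it $d_0$ times. A transfer from $X>0$ to $Y$ decrements $X$ once and puts a unit in $Y$. In the program $Q_M$, the planner first puts any number $s$ of units in $Z$. Then a variable $T$ is incremented once, and $M$ is simulated. At a test the planner chooses the branch, and the zero branch drains $X_i$. At the halt instruction the planner makes any transfers that it wishes to $Z$, all the $X_i$ are drained, and $T$ is decremented. The program wins if $T=0$, and otherwise starts $M$ again.

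If $M$ halts, the planner takes for $s$ the largest sum of counters in its run. It follows this run repeatedly, and returns to $Z$ the units that should be in the counters at its end. When $d\le d_0$, the values of $Z$ and the $X_i$ are always at least $d_0$ times their intended numbers of units. So all the transfers are possible, and $T$ eventually reaches zero.

Suppose that $M$ does not halt. In $Q_M(\infty,d_0)$, the adversary increments $Z$ and the $X_i$ by $1$ and decrements them by $d_0$. It increments $T$ by $s+1$ and decrements it by $1$. A simulated run can reach the halt instruction only by taking a zero branch on a positive counter, which destroys a unit. This happens at most $s$ times, so $T$ stays positive.

Let $Q'$ be the program in which the planner increments $Y$ as often as it wishes, $X$ is incremented once, and $\Race(X,Y)$ is run. For all finite pairs, the planner wins by making $n$ increments in the $n$th trial. If $u=\infty$, the adversary makes $X\ge Y$ and uses unit decrements, so that every race fails. All pairs in $\B$ are finite or have the form $(\infty,d)$ with $d\le d_0$. Hence $(Q_M\parallel Q')[\B]$ is solvable iff $M$ halts.
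\end{proof}

This completes the proof of Theorem~\ref{thm:main}. A set $\B$ that contains some pair $(u,\infty)$ falls under case (a) or Theorem~\ref{thm:lossy}. If it contains none but contains some pair $(\infty,d)$, it falls under case (b) or Theorem~\ref{thm:reset}. Otherwise all its pairs are finite.

\section{Discussion}

We have classified generalized planning for integer QNPs under every set of upper bounds on the effects. Exactly two decidable notions of solvability arise. One is captured by the LTL constraint of \citet{bonet17}. The other admits strictly more solvable problems at the same complexity. It too is decided by a finite game, but that game is played over orderings of resources and cannot be replaced by an $\omega$-regular constraint that holds in the class.

The closest work in planning compares qualitative and deterministic effects. \citet{srivastava11} and \citet{bonet20} place no upper bound on the amounts and use policies without memory. \citet{srivastava15} and \citet{srivastava23} also study effects of known size, and mainly ask whether a given policy with finite memory terminates. Theorem~\ref{thm:regular} shows why unknown finite bounds make no difference to such policies. They matter for the history-dependent policies that the framework of \citet{bonet17} allows.

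Fuel games add unit increments and resets to the payments and reloads of consumption games \citep{brazdil12}. Without resets, games with several resources and a parity condition are decidable for given weights \citep{abdulla13}. In our setting the problem for each fixed $d$ is undecidable by Theorem~\ref{thm:reset}, and decidability comes from asking about all $d$ together. Several of our tools are borrowed. The encoding of priorities by extra resources follows \citet{brazdil12} and \citet{chatterjee14}. The use of finite memory to turn an $\omega$-regular condition into a bound appears in \citet{bojanczyk15}, and the priorities for collapses resemble the dynamic names of \citet{piterman07}. Letting an opponent challenge a simulation is common in undecidability proofs for games, as in \citet{velner15}. That undecidability can survive imprecision was shown for timed and hybrid systems by \citet{henzinger00}.

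Our classification assumes that all variables share the same bounds, that their values are not capped, and that their number is part of the input. It leaves open what happens when different variables obey different assumptions, and how many variables undecidability needs. The exponential bound in case (b) concerns plan existence; we have not bounded the number of steps that the synthesized policies take.

\end{document}
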